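# A SHORT PROOF AND A CORRECTION OF THE CHARACTERIZATION OF PSEUDOLINEAR *n*-SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A short proof is given that a differentiable $n$-set function on any convex subfamily is pseudolinear if and only if it has a positive proportional function. The third condition in the theorem of Bhatia and Kumar, concerning level sets, is shown to be necessary on every convex subfamily and sufficient on every closed convex subfamily. An example shows that it is not sufficient in general, so that this part of the published theorem is false.

## 1. INTRODUCTION AND PRELIMINARIES

In this paper, we simplify and correct Theorem 2.1 of Bhatia and Kumar [1]. That theorem asserts the equivalence of three properties of a differentiable $n$-set function on a convex subfamily: (a) pseudolinearity, (b) a condition on level sets, and (c) the existence of a positive proportional function. We prove (a) ⇔ (c) ⇒ (b) under the original hypotheses. **The converse from (b) is false as stated** (Example 2.1), so the theorem cannot be proved in its published form. We prove that converse for closed convex subfamilies, which include the whole product σ-algebra. For other convex subfamilies we determine what must be added to (b), provided that the function extends continuously to the closure.

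For point functions the characterizations are due to Kortanek and Evans [5] and Chew and Choo [2]. Ivanov [4, Theorem 1] passes directly from (a) to (c) by comparing signs, as we do, but quotes the essential step from a lemma on convex sets in Banach spaces. A family of sets contains no line segments, so these arguments do not apply to it directly. The only earlier treatment of the $n$-set theorem known to us is [1]. It is compared with ours in Remark 2.1.

Let $(X,A,\mu)$ be a finite atomless measure space whose space $L_1=L_1(X,A,\mu)$ is separable. Write $I_B$ for the indicator of $B\in A$, and $\langle f,g\rangle=\int fg\,d\mu$. For $R,S\in A^n$ put

$$d(R,S)=\Big[\sum_{i=1}^n\mu^2(R_i\,\Delta\,S_i)\Big]^{1/2},$$

and identify tuples at distance zero. The space $(A^n,d)$ is bounded. It is also complete, because an $L_1$-limit of indicators is an indicator. Closure and continuity always refer to $d$.

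Morris [10] showed that for $B,C\in A$ and $\lambda\in[0,1]$ there are sets $B^k,C^k\in A$ whose indicators tend weak\* in $L_\infty$ to $\lambda I_{C\setminus B}$ and $(1-\lambda)I_{B\setminus C}$, respectively, and that the indicators of $B^k\cup C^k\cup(B\cap C)$ then tend weak\* to $(1-\lambda)I_B+\lambda I_C$. Such a sequence of unions is a *Morris sequence* for $(B,C,\lambda)$.

*Definition 1.1* (Lin [6]; see [1, Definition 1.1]) — A subfamily $\alpha\subset A^n$ is *convex* if, whenever $S,R\in\alpha$ and $\lambda\in[0,1]$, it contains a sequence $V^k(\lambda)$ whose $i$th components form a Morris sequence for $(S_i,R_i,\lambda)$ for each $i$. We call $V^k(\lambda)$ a Morris sequence for $(S,R,\lambda)$. Thus

$$I_{V_i^k(\lambda)}\xrightarrow{w^*}(1-\lambda)I_{S_i}+\lambda I_{R_i},\qquad i=1,\dots,n.\tag{1.1}$$

Differentiability is meant in the sense of Corley [3]. For $F$ differentiable on $\alpha$, with partial derivatives $D_iF_S\in L_1$, we write

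$$L_S(R)=\sum_{i=1}^n\langle D_iF_S,\,I_{R_i}-I_{S_i}\rangle .$$

We use only the defining expansion at each $S\in\alpha$:

$$F(R)=F(S)+L_S(R)+o(d(R,S))\quad\text{as }R\to S\text{ in }\alpha.\tag{1.2}$$

Each $L_S$ is continuous on $A^n$, by absolute continuity of the integral. Hence $F$ is continuous on $\alpha$.

Testing (1.1) against $D_iF_T$, for a fixed $T\in\alpha$, gives

$$L_T(V^k(\lambda))\to(1-\lambda)L_T(S)+\lambda L_T(R).\tag{1.3}$$

Since $\mu(B\,\Delta\,C)=\mu(B)+\langle 1-2I_B,I_C\rangle$, testing it against $1-2I_{S_i}$ and $1-2I_{R_i}$ gives the known limits (cf. [1], [7])

$$d(V^k(\lambda),S)\to\lambda\,d(R,S),\qquad d(V^k(\lambda),R)\to(1-\lambda)\,d(R,S).\tag{1.4}$$

## 2. PSEUDOLINEAR *n*-SET FUNCTIONS

*Definition 2.1* (Bhatia and Kumar [1]) — A differentiable function $F$ is *pseudolinear* on $\alpha$ if it is pseudoconvex and pseudoconcave there, that is, if for all $R,S\in\alpha$

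$$L_S(R)\ge0\Rightarrow F(R)\ge F(S),\qquad L_S(R)\le0\Rightarrow F(R)\le F(S).$$

**Theorem 2.1** — Let $\alpha\subset A^n$ be convex and let $F:\alpha\to\mathbb R$ be differentiable. Consider the following statements:

(a) $F$ is pseudolinear on $\alpha$.

(b) For all $R,S\in\alpha$, $\;L_S(R)=0\Leftrightarrow F(R)=F(S)$.

(c) There is a function $p:\alpha\times\alpha\to(0,\infty)$ such that $F(R)=F(S)+p(R,S)L_S(R)$ for all $R,S\in\alpha$.

Then (a) ⇔ (c) ⇒ (b). If $\alpha$ is closed, in particular if $\alpha=A^n$, all three statements are equivalent.

PROOF : Statement (c) says precisely that $F(R)-F(S)$ and $L_S(R)$ always have the same sign (positive, negative or zero). Indeed, as in [2], one takes $p$ to be their quotient, or $1$ when both vanish. Hence (c) implies (a) and (b).

Conversely, each of (a) and (b) gives $F(R)=F(S)$ when $L_S(R)=0$, and each passes from $F$ to $-F$. To deduce (c) from either, it therefore suffices to prove

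$$L_S(R)>0\ \Rightarrow\ F(R)>F(S).\tag{2.1}$$

Fix $R,S\in\alpha$ with $\ell=L_S(R)>0$, and let $V^k(\lambda)$ be Morris sequences in $\alpha$ for $(S,R,\lambda)$. By (1.2)–(1.4),

$$\limsup_{k\to\infty}\big|F(V^k(\lambda))-F(S)-\lambda\ell\big|=o(\lambda)\quad\text{as }\lambda\downarrow0.\tag{2.2}$$

So every sufficiently small $\lambda\in(0,1)$ satisfies

$$\tfrac12\lambda\ell<F(V^k(\lambda))-F(S)<2\lambda\ell\quad\text{for all large }k.\tag{2.3}$$

(a) ⇒ (c) : Fix $\lambda$ so small that (2.3) holds for both $\lambda$ and $\lambda/4$, and fix a sufficiently late term $T$ of the sequence $V^k(\lambda/4)$. Then

$$F(S)<F(T)<F(V^k(\lambda))\quad\text{for all large }k.$$

By (a), $L_T(S)<0<L_T(V^k(\lambda))$ for these $k$. Now (1.3) gives $(1-\lambda)L_T(S)+\lambda L_T(R)\ge0$, and so $L_T(R)>0$. By (a) again, $F(R)\ge F(T)>F(S)$. This proves (2.1).

(b) ⇒ (c), for closed $\alpha$ : Suppose that $F(R)\le F(S)$. By (2.3) and (1.3), some $T\in\alpha$ has $F(T)>F(S)$ and $L_S(T)>0$. Choose $0<\varepsilon<\min\{L_S(R),L_S(T)\}$. The pair $(P,Q)=(R,T)$ then satisfies

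$$P,Q\in\alpha,\qquad F(P)\le F(S)<F(Q),\qquad L_S(P)>\varepsilon,\quad L_S(Q)>\varepsilon.\tag{2.4}$$

Given any such pair, (1.3) and (1.4) show that a late term $V\in\alpha$ of a Morris sequence for $(P,Q,\frac12)$ has $L_S(V)>\varepsilon$ and lies within $\frac23d(P,Q)$ of both $P$ and $Q$. Replace $P$ by $V$ if $F(V)\le F(S)$, and replace $Q$ by $V$ otherwise. This preserves (2.4), so it can be repeated indefinitely.

At the $j$th step, both the distance moved and the new value of $d(P,Q)$ are at most $(2/3)^jd(R,T)$. The two members of the pair therefore converge to a common limit $U$, which lies in $\alpha$ because $\alpha$ is closed. By continuity, $F(U)=F(S)$ and $L_S(U)\ge\varepsilon$. This contradicts (b) and proves (2.1). ∎

*Remark 2.1* : The argument in [1] first seeks to show that $F$ tends to $F(S)$ along Morris sequences joining $S$ to another point of its level set. It then obtains the sign of $p$ from a least upper bound in $\lambda$. Our proof of (a) ⇔ (c) ⇒ (b) needs neither stage, and does not require $F(V^k(\lambda))$ to converge.

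Using the derivative at an intermediate point is classical, as in the proof that pseudoconvex point functions are quasiconvex (Mangasarian [8]). The saving here comes from keeping that point $T$ *fixed* while $k\to\infty$. In formulas (2.7) and (2.9) of [1] the derivative is taken at the moving point $V^k(\lambda)$, and weak\* convergence alone does not justify those limits. The last part of our proof is Bolzano's bisection, carried out with approximate midpoints in the spirit of Menger's metric convexity [9].

The next example shows that closedness cannot simply be dropped.

*Example 2.1* — Let $\mu(X)>0$ and let $n$ be arbitrary. Put

$$m(S)=\mu(S_1)/\mu(X),\qquad \alpha=\{S\in A^n: m(S)\text{ is rational}\}.$$

This subfamily is convex. To see this, take any Morris sequence $V^k$ in $A^n$ for $(S,R,\lambda)$. Since $\mu$ is atomless, there is a set $E^k\subset X\setminus V_1^k$, possibly empty, such that $\mu(E^k)<1/k$ and $\mu(V_1^k\cup E^k)/\mu(X)$ is rational. Adjoin $E^k$ to the first of the three sets whose union is $V_1^k$. No weak\* limit changes, and we obtain a Morris sequence in $\alpha$.

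Fix an irrational $\theta\in(0,\frac12)$ and let $F(S)=(m(S)-\theta)^2$. This function is differentiable on all of $A^n$: the derivative $D_1F_S$ is the constant $2(m(S)-\theta)/\mu(X)$, the other partial derivatives vanish, and the remainder in (1.2) is $(m(R)-m(S))^2\le d(R,S)^2/\mu(X)^2$. We have

$$L_S(R)=\big(2m(S)-2\theta\big)\big(m(R)-m(S)\big),$$

$$F(R)-F(S)=\big(m(R)+m(S)-2\theta\big)\big(m(R)-m(S)\big).$$

For $R,S\in\alpha$ the first factor in each product is irrational, hence nonzero. Thus (b) holds. But $S=(\emptyset,\dots,\emptyset)$ and $R=(X,\dots,X)$ lie in $\alpha$, and

$$L_S(R)=-2\theta<0<1-2\theta=F(R)-F(S).$$

So (a) and (c) both fail.

The error in the proof of (b) ⇒ (c) in [1] is an intermediate value argument for $\lambda\mapsto F(V^k(\lambda))$, a map which Definition 1.1 does not make continuous. When $F$ is continuous up to the closure $\bar\alpha$, the required value is attained in $\bar\alpha$. This gives the following repair for subfamilies that need not be closed.

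**Theorem 2.2** — Let $F$ be differentiable on a convex subfamily $\alpha$ and extend continuously to $\bar\alpha$, as it does when $F$ is differentiable on $A^n$. Then $F$ is pseudolinear on $\alpha$ if and only if (b) holds and

$$F(U)=F(S)\ \Rightarrow\ L_S(U)=0\qquad\text{for all }S\in\alpha,\ U\in\bar\alpha.\tag{2.5}$$

PROOF : If (b) and (2.5) hold, the proof of (b) ⇒ (c) applies, with the limit $U\in\bar\alpha$ now contradicting (2.5).

Conversely, let $F$ be pseudolinear, so that (b) holds. Let $S\in\alpha$ and $U\in\bar\alpha$ have $L_S(U)\ne0$. Replacing $F$ by $-F$ if necessary, we may assume that $L_S(U)>\varepsilon>0$. The error in (2.2) comes only from the remainder of (1.2) at $S$, and $d$ is bounded, so (2.2) is uniform in $R$. A single $\lambda$ therefore serves in the proof of (a) ⇒ (c) for all $R\in\alpha$ with $L_S(R)>\varepsilon$. For each such $R$, that proof and (2.3) give $F(R)\ge F(T)>F(S)+\lambda\varepsilon/8$. Letting $R\to U$ yields $F(U)>F(S)$, which proves (2.5). ∎

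## 3. OPTIMIZATION PROBLEMS WITH PSEUDOLINEAR *n*-SET FUNCTIONS

In this section we check that the sufficient efficiency conditions and the weak duality theorem of [1] are unaffected by the correction. Consider the problem

(P) Minimize $[F_1(S),\dots,F_r(S)]$ subject to $H_j(S)\le0$ for $j=1,\dots,q$, and $S\in\alpha$.

The objectives may be ratios, as they are in [1]. Say that $S$ *dominates* $T$ if $F_h(S)\le F_h(T)$ for all $h$, with at least one strict inequality. A feasible point is *efficient* if no feasible point dominates it. We write $L_T^G$ for the expression $L_T$ formed from a function $G$.

**Theorem 3.1** (Bhatia and Kumar [1, Theorems 3.2 and 3.3]) (*Weak duality and sufficiency*) — Let all $F_h$ and $H_j$ be pseudolinear on a convex subfamily $\alpha$. Suppose that $T\in\alpha$, $u_h>0$ and $v_j\ge0$ satisfy $v_jH_j(T)\ge0$ for all $j$, and that

$$\sum_{h=1}^r u_hL_T^{F_h}(S)+\sum_{j=1}^q v_jL_T^{H_j}(S)\ge0\quad\text{for every feasible }S.\tag{3.1}$$

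Then no feasible point dominates $T$. In particular, if $T$ is feasible, it is efficient.

PROOF : Suppose that a feasible $S$ dominates $T$. The numbers $u_h[F_h(S)-F_h(T)]$ and $v_j[H_j(S)-H_j(T)]$ are then all nonpositive, and at least one is negative. By the implication (a) ⇒ (c) of Theorem 2.1, the corresponding terms of (3.1) have the same signs. Their sum is negative, a contradiction. ∎
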